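\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{A Complete Calculus for Probability Potentials with Division, and Their Laws on Families of Compatible Frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all equations between products, marginals and quotients of probability potentials that hold for every choice of finite frames. Potentials may have zeros, and sums and quotients may be nested to any depth. The axioms of regular valuation algebras, together with renaming of variables, are shown to be complete; without renaming they are incomplete. Every expression has a unique normal form, and distinct normal forms are linearly independent. Validity of an equation is NP-complete. For strictly positive potentials it is polynomial-time equivalent to graph isomorphism. It follows that the laws of combination, transport and division on arbitrary families of compatible frames are decidable in NP, also under the hypothesis that the frames form a given Markov tree. The proof replaces each denominator by a large number of replicas and counts modulo a prime.
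\end{abstract}

\tableofcontents

\section{Introduction}

Calculations with discrete probabilities rest largely on three operations: potentials are multiplied, variables are summed out, and one potential is divided by another. \citet{SS} isolated the properties of the first two operations that local computation needs. Division was added by \citet{LJ} and, through regular valuation algebras, by \citet{K03}. \citet{K18} carries these operations over to families of compatible frames (f.c.f) and verifies there, one at a time, a series of identities for transport, conditionals and Markov trees. This leaves a basic question. Which identities hold altogether, and do the axioms account for all of them?

Even decidability is not evident. A law must hold for frames of every size. It must also hold for every pattern of zeros, and zeros inside a denominator interact with zeros elsewhere in the expression. Zeros cannot be set aside, because the compatibility relation of a f.c.f is itself a pattern of zeros.

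In Section \ref{sec:calc} we write the axioms of regular valuation algebras as rules for sums, products and inverses. An example shows that they miss a law in three variables. Our main result, Theorem \ref{th:complete}, is that the only thing missing is the freedom to rename variables.

The proof has a syntactic and a semantic half. In Section \ref{sec:nf} every expression is brought into a normal form, called a \textit{reduced nest}. In Section \ref{sec:rep} different reduced nests are shown to define linearly independent functions. For this, a factor $t^{-k}$ is replaced by $\ell-k$ copies of $t$, where $\ell$ is a large prime. The resulting expression has no denominators, and we show that it still determines the nest and has no symmetry of order $\ell$. It can therefore be detected by counting modulo $\ell$. The normal form also settles the complexity of validity (Theorem \ref{th:complexity}).

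Section \ref{sec:fcf} returns to families of compatible frames. Their laws translate into the calculus, with or without a Markov tree hypothesis, and so become decidable. The same holds for equations between observed and interventional distributions of strictly positive Bayesian networks with unobserved variables.

Several fragments of the problem are classical. Without inverses, two expressions are equal exactly when their underlying structures are isomorphic \citep{Lo,CV}; complete calculi for such expressions are given by \citet{Ki} and \citet{Wa}. If only supports matter, the problem is the equivalence of conjunctive queries \citep{CM}. In that setting \citet{YP} already obtained completeness by admitting copies of variables. The closest earlier result is that of \citet{Co}, who characterizes equivalence of queries that count over some variables and quantify existentially over others. These are essentially our nests with a single node. Special classes of expressions with division are studied by \citet{Ma}. A richer probabilistic language, with comparisons, connectives, free variables and unbounded frames, is undecidable \citep{IIM}. We know of no earlier completeness or decidability theorem for arbitrarily nested division on frames of unbounded size.

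Two ideas in the proof are borrowed. Replacing a denominator by copies is the replica method of statistical physics \citep{EA}. That counting modulo a prime determines a graph without automorphisms of that order is due to \citet{FJ}. We prove the versions we need.

\section{The Calculus of Potentials} \label{sec:calc}

\subsection{Terms and Laws}

Consider finitely many \textit{sorts}, each with infinitely many variables, and \textit{potential symbols}, each with a prescribed list of sorts. An \textit{atom} is an expression $p(x_1,\ldots,x_r)$ whose variables have the sorts prescribed for $p$. They need not be distinct. \textit{Terms} are formed from atoms and the constant $1$ by the operations
\[
s\cdot t,\qquad t^{-1},\qquad \sum_x t .
\]
The last operation binds $x$. We write $\sum_V$ for an iterated sum over a set $V$ of variables, $\prod A$ for the product of a set $A$ of atoms, and $[t]$ for $t\cdot t^{-1}$.

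A \textit{model} assigns a finite nonempty frame to each sort, and to each symbol a nonnegative real function on the corresponding product of frames. Terms are evaluated in the obvious way, with $0^{-1}=0$ as in \citet{K18}. Thus $[t]$ is the indicator of the support of $t$, and $t\cdot(\sum_x t)^{-1}$ is a conditional.

\begin{definition} \textit{Law:}
An equation $s=t$ is a law if it holds in every model for all values of the free variables. It is a positive law if this is so in every model whose potentials are strictly positive.
\end{definition}

\subsection{Axioms}

We use the following system.
\begin{description}
\item[P1] \textit{Monoid:} Multiplication is associative and commutative, with unit $1$.
\item[P2] \textit{Inverses:} $t\,t^{-1}t=t$, \ $(t^{-1})^{-1}=t$, \ $(st)^{-1}=s^{-1}t^{-1}$.
\item[P3] \textit{Projection:} $\sum_x\sum_y t=\sum_y\sum_x t$.
\item[P4] \textit{Combination:} $\sum_x (st)=s\sum_x t$ if $x$ is not free in $s$.
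\item[P5] \textit{Continuation:} $t\cdot[\sum_x t]=t$.
\item[P6] \textit{Renaming:} Bound variables may be renamed. In a derived equation, a variable may be substituted for a free variable. Sorts must be respected and capture avoided.
\end{description}
We write $\vdash s=t$ if $s=t$ follows from these by equational reasoning, which includes replacing equals by equals under a sum. Axioms P1 to P5 are the rules of a regular valuation algebra. In particular, P5 says that a conditional times its marginal restores the potential. All six are sound, so every derivable equation is a law.

\begin{example} \textit{Renaming is Needed:}
Let $x,y,z$ have three different sorts, and take the atoms $p_1(x,y)$, $p_2(y,z)$, $p_3(z,x)$, $p_4(x,y)$, $p_5(y,z)$, $p_6(z,x)$. Then
\[
\sum_{x,y,z}\Big(\sum_y p_1p_2\Big)\Big(\sum_x p_3p_4\Big)\Big(\sum_z p_5p_6\Big)
=\sum_{x,y,z}\Big(\sum_z p_2p_3\Big)\Big(\sum_y p_4p_5\Big)\Big(\sum_x p_6p_1\Big)
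\]
is a law, since both sides are the trace of a product of six matrices. Now interpret terms as sets of cells of the Latin square
\[
\begin{matrix}
1&2&3&4&5\\ 2&1&4&5&3\\ 3&5&1&2&4\\ 4&3&5&1&2\\ 5&4&2&3&1
\end{matrix}
\]
Let $1$ be the set of all cells, let product be intersection, and put $t^{-1}=t$. Let $\sum_x$, $\sum_y$, $\sum_z$ be saturation by rows, columns and symbols respectively; other sums do nothing. Let $p_1=p_4$ be the cells with symbol 3, let $p_2$ and $p_5$ be rows 3 and 2, and let $p_3$ and $p_6$ be columns 3 and 2. All other atoms are $1$.

The three saturations commute, and a term in which a variable is not free is saturated for that variable. Hence P1 to P5 hold. The three factors on the left are column 1, row 1 and symbol 1, which meet. Those on the right are symbol 1, column 5 and row 4, which do not. So the law does not follow from P1 to P5.
\end{example}

\subsection{Supports}

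A \textit{conjunctive formula} is built from atoms and ``true'' by $\wedge$ and $\exists$. An atom is read as the statement that its value is positive. The \textit{support formula} $\hat t$ of a term arises by deleting inverses and reading $1$, products and sums as ``true'', $\wedge$ and $\exists$. Clearly $t>0$ exactly where $\hat t$ holds. The next lemma is the argument of \citet{CM} in our notation.

\begin{lemma} \label{le:supp}
If $\hat s$ and $\hat t$ are equivalent in all models, then $\vdash[s]=[t]$.
\end{lemma}

\begin{proof}
Write $s\preceq t$ for $\vdash s[t]=s$, or equivalently $\vdash[s][t]=[s]$. By P1 and P2 this is a preorder in which $t$ and $t^{-1}$ are equivalent and $st$ is a greatest lower bound of $s$ and $t$. By P5, $t\preceq\sum_x t$. By P4, $t\preceq s$ implies $\sum_x t\preceq s$ when $x$ is not free in $s$. Hence summation is monotone, and vacuous sums can be dropped up to equivalence.

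It suffices to show $s\preceq t$ when $\hat s$ implies $\hat t$. By the above, P4 and P6, we may assume $s=\sum_H\prod A$ and $t=\sum_{H'}\prod A'$, where the bound variables are all distinct, are not used freely, and occur in atoms. Form a model whose elements are the variables of $H$, the free variables, and one more element of each sort. Let exactly the atoms of $A$ be positive. Then $\hat s$ holds, hence $\hat t$ holds. So there is a substitution $h$ for the variables of $H'$ with $h(A')\subseteq A$. Applying $h$ to $\prod A'\preceq t$ gives $\prod A\preceq\prod h(A')\preceq t$. Therefore $s\preceq t$.
\end{proof}

We may thus write $[\varphi]$ for any conjunctive formula $\varphi$ and replace $\varphi$ by an equivalent formula. If $\hat s$ implies $\varphi$, then $\vdash s=s[\varphi]$.

\section{Normal Forms} \label{sec:nf}

\subsection{Nests}

Sums in a numerator can be moved to the front, whereas sums in a denominator must stay where they are. This suggests a tree with one node for each denominator. In a rooted tree we write $u\le v$ if $u$ lies on the path from the root to $v$.

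\begin{definition} \textit{Nest:}
A nest over a finite set $X$ of free variables is a finite rooted tree with the following data at each node $u$:
\begin{enumerate}
\item An integer $k_u\ge1$, unless $u$ is the root.
\item Finite sets $V_u$ of \textit{summed} and $H_u$ of \textit{hidden} variables. All these sets and $X$ are pairwise disjoint, and $V_u\ne\emptyset$ unless $u$ is the root. Put $Z_u=X\cup\bigcup_{v\le u}V_v$.
\item A finite set $A_u$ of atoms over $Z_u\cup H_u$, in which every variable of $H_u$ occurs.
\item A product $m_u$ of nonzero integer powers of distinct atoms of $A_u$ that contain no hidden variable.
\end{enumerate}
Put $\varphi_u=\exists H_u\bigwedge A_u$ and define recursively
\begin{equation} \label{eq:nest}
t_u=\sum_{V_u}\Big([\varphi_u]\cdot m_u\cdot\prod_{c\textrm{ child of }u}t_c^{-k_c}\Big).
\end{equation}
The term of the nest is $t_u$ for the root $u$.
\end{definition}

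Two nests over $X$ are \textit{isomorphic} if they differ only in the names of their nodes and of their summed and hidden variables. Their terms are then provably equal. For a child $c$ of $u$, the subtree at $c$ is a nest $N_c$ over $Z_u$.

Let $A=\bigcup_u A_u$. The \textit{exponent} of an atom of $A_u$ is its exponent in $m_u$, and is zero if it does not occur there. The following lemma says that support conditions may be handled globally, regardless of the denominators in which they stand.

\begin{lemma} \label{le:global}
Suppose two nests have the same tree and the same $k_u$, $V_u$, $m_u$, and that their formulas $\Phi=\bigwedge_u\varphi_u$ are equivalent. Then their terms are provably equal.
\end{lemma}

\begin{proof}
Let $\Phi_u$ be $\Phi$ with all summed variables outside $Z_u$ existentially quantified. By Lemma \ref{le:supp} it suffices to show that all factors $[\varphi_u]$ can be replaced by $[\Phi_u]$.

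Let $\psi_u$ be the support formula of the summand in (\ref{eq:nest}). It is equivalent to $\bigwedge_{v\ge u}\varphi_v$ with the summed variables of the nodes $v>u$ quantified. At the root it is $\Phi_u$, so the replacement can be made there.

Suppose the replacement has been made at $u$, and let $c$ be a child of $u$. We have
\[
\vdash[\Phi_u]\,t_c^{-k_c}=[\Phi_u]\,([\Phi_u]\,t_c)^{-k_c},
\]
so by P4 we may insert $[\Phi_u]$ into the summand of $t_c$. That summand then has the support formula $\Phi_u\wedge\psi_c$. This is equivalent to $\Phi_c$, because the conjuncts $\varphi_v$ with $v\ge c$ share only variables of $Z_u$ with the remaining conjuncts. Hence $[\Phi_u][\varphi_c]$ can be replaced by $[\Phi_c]$. Continue down the tree.
\end{proof}

Link two atoms of $A$ if they share a hidden variable, and call the resulting connected classes \textit{blocks}. An atom without hidden variables is a block by itself. The \textit{home} of a block is the deepest node $u$ such that the block contains a variable of $V_u$, or the root if there is none.

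An \textit{endomorphism} is a sort-preserving map of the variables into themselves which fixes the free and summed variables and maps $A$ into $A$. We call $A$ a \textit{core} if all endomorphisms are bijective. A nest is \textit{tidy} if $A$ is a core and every block occurs at its home and nowhere else.

Every nest can be made tidy by provable equalities, in three steps.
\begin{enumerate}
\item Suppose an atom of $m_u$ contains no variable of $V_u$, where $u$ is not the root. By P4 and Lemma \ref{le:global}, move it to the parent, multiplying its exponent by $-k_u$. Add exponents of equal atoms; if they cancel, the remaining support is absorbed by $[\varphi]$. Repeat as long as possible.
\item While $A$ has a non-bijective endomorphism, replace $A$ by its image, which is an equivalent proper subset. Discard unused hidden variables.
\item Move each block, with its hidden variables, up to its home.
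\end{enumerate}
The last two steps are justified by Lemma \ref{le:global}.

\subsection{Reduction}

The \textit{graph} of a tidy nest has the summed and hidden variables as vertices. Two of them are adjacent if they occur in a common atom. Let $\partial Y$ be the set of neighbours of a vertex set $Y$ that lie outside $Y$. Put
\[
W_u=V_u\cup H_u,\qquad D_u=\bigcup_{v\ge u}W_v .
\]
Edges join only variables of comparable nodes. If $u$ is not the root, the atoms meeting $D_u$ are exactly those at the nodes $v\ge u$. In particular, $\partial D_u$ consists of summed variables of proper ancestors of $u$.

We also need to recognize a sum that has been absorbed into a numerator. Let $Y_0\subseteq W_u$ be nonempty and contain every variable of $H_u$ adjacent to it. Let $\mathcal D$ be the set of children $d$ of $u$ for which $D_d$ is adjacent to $Y_0$. We call
\[
Y=Y_0\cup\bigcup_{d\in\mathcal D}D_d
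\]
a \textit{part} at $u$. It defines a nest $N_Y$ over $Z_u\setminus Y_0$. The root of $N_Y$ carries $Y_0$ and the atoms of $A_u$ meeting $Y_0$, with their exponents, and its subtrees are those at $\mathcal D$. Let $t_Y$ be its term. No other factor at $u$ involves $Y_0$, so
\[
\vdash t_u=\sum_{V_u\setminus Y_0}\big(t_Y\cdot\textrm{the other factors at }u\big).
\]

There are four moves on tidy nests. Each preserves the term up to provable equality.
\begin{description}
\item[Lift] Let $c$ be a child of a non-root node $u$, and suppose $\partial D_c$ misses $V_u$. Take $t_c^{-k_c}$ out of $t_u$. It becomes $t_c^{k_ck_u}$ at the parent of $u$. Rename these $k_ck_u$ factors apart and merge their roots into that parent.
\item[Split] Let $u$ be a non-root node with $D_u$ disconnected. Suppose $D_c$ is connected and adjacent to $V_u$ for each child $c$. Then each component of $D_u$ meets $V_u$, since blocks are at home, and $t_u$ factors over the components. Replace $u$ by one node for each component, each with the number $k_u$.
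\item[Merge] If two children $c\ne d$ of a node have isomorphic nests $N_c$ and $N_d$, delete the subtree at $d$ and replace $k_c$ by $k_c+k_d$.
\item[Cancel] Let $Y$ be a part at $u$, and let $c\notin\mathcal D$ be a child of $u$ to which Lift does not apply. Suppose $N_Y$ and $N_c$ are isomorphic. Delete $Y$ and decrease $k_c$ by one. If $k_c$ was $1$, absorb the remaining factor $[t_c]$ into $[\varphi_u]$.
\end{description}
In Cancel a non-root node $u$ retains a summed variable, namely a neighbour of $D_c$.

\begin{definition} \textit{Reduced Nest:}
A nest is reduced if it is tidy and no move applies. It is positive if all its atoms have nonzero exponent, so that it has no hidden variables.
\end{definition}

In a reduced nest, Lift does not apply, and Split does not apply at a deepest node with disconnected $D_u$. Thus:
\begin{description}
\item[R1] If $c$ is a child of a non-root node $u$, then $\partial D_c$ meets $V_u$.
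\item[R2] $D_c$ is connected for every non-root node $c$.
\end{description}

\begin{theorem} \label{th:nf}
Every term is provably equal to the term of a reduced nest. This nest is reached by polynomially many moves and tidyings, through nests of polynomial size. With the additional axiom $[t]=1$ the nest can be taken positive.
\end{theorem}

\begin{proof}
First obtain some nest, by induction on the term. Atoms and $1$ are immediate. For a product, rename bound variables apart and merge the roots. For a sum, add the variable to the root. For an inverse, put a new root above the old one, with $k=1$. If the old root has no summed variable, use instead that the inverse is $[\varphi]\,m^{-1}\prod_c t_c^{k_c}$, a product of terms of nests.

Let $\kappa_u$ be the product of the numbers $k_v$ on the path to $u$, and let $\deg m_u$ be the sum of the absolute values of the exponents. Put
\[
\Sigma=\sum_u\kappa_u\big(|V_u|+|A_u|+\deg m_u\big),\qquad
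\Pi=\sum_u\kappa_u\,|V_u|\cdot\mathrm{depth}(u).
\]
Initially $\Sigma$ is at most twice the length of the term. Neither tidying nor any move increases it, and $\Pi\le\Sigma^2$.

Now tidy and move alternately. Lift and Cancel decrease $\Pi$. Merge preserves $\Pi$ and decreases the number of summed variables. Split preserves both and increases the number of nodes, which is at most $\Sigma+1$. Tidying changes none of these three quantities. So the process stops after polynomially many moves.

With $[t]=1$ all support factors equal $1$, and we may delete the atoms of exponent zero after each step.
\end{proof}

\section{Replicas} \label{sec:rep}

\subsection{Expansions of a Nest}

Given a tidy nest $N$ and numbers $n_c\ge1$, we form an \textit{expansion}. Its tree has one copy of the root, and each copy of a node $u$ has $n_c$ copies of each child $c$ of $u$. These $n_c$ copies form a \textit{sibling class}. A copy $\tilde u$ of $u$ has its own copy $W_{\tilde u}$ of the variables $W_u$. It also has a copy of $A_u$, with the same exponents, in which the variables of the ancestors of $u$ are replaced by their copies on the path to $\tilde u$. Free variables are not copied.

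A \textit{section} is a subtree containing exactly one copy of each node. For non-root $\tilde c$, the set $D_{\tilde c}$ of variables at or below $\tilde c$ is called a \textit{branch}.

\begin{lemma} \label{le:core}
The atoms of an expansion of a tidy nest form a core.
\end{lemma}

\begin{proof}
Let $f$ be an endomorphism. Let $\iota$ embed the nest as a section, and let $\pi$ send every copy of a variable to its original. Then $\pi f\iota$ is an endomorphism of $A$, hence bijective. It therefore maps blocks to blocks with the same home. It follows that $f$ is injective on each section, and that it sends a hidden variable $w$ at $\tilde u$ to a hidden variable at some copy $\tilde u'$ of the same node $u$.

The atoms of the block of $w$ are linked by hidden variables, so they are all mapped to atoms at $\tilde u'$. If $u$ is not the root, one of them contains a summed variable of $\tilde u$, and $f$ fixes this variable. Thus $\tilde u'=\tilde u$, which is trivially so at the root as well. Hence $f$ permutes the hidden variables of each $\tilde u$.
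\end{proof}

Call a prime $\ell$ \textit{large} for $N$ if $\ell/2$ exceeds the number of variables of $N$, all $k_c$, and the absolute values of all exponents. Let $N^{[\ell]}$ be the expansion with
\[
n_c=\ell-k_c .
\]
An \textit{isomorphism} of expansions is a bijection of their variables which fixes $X$ and preserves sorts, the distinction between summed and hidden variables, atoms and exponents. It is not required to preserve the trees.

We say that an isomorphism \textit{respects the trees} if it matches branches with branches and sibling classes with sibling classes. In that case it matches the sets $W_{\tilde u}$ and maps sections to sections. It preserves the numbers $k_c$, since these are determined by the sizes of the classes. Its restriction to a section is therefore an isomorphism of the nests.

As an illustration, the term $\sum_y p(x,y)\,(\sum_{y'}p(x,y'))^{-1}$ expands into a star with $1+(\ell-1)$ leaves, which can be permuted cyclically. This nest admits Cancel. The next theorem shows that reduction removes all such symmetries.

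\begin{theorem} \label{th:rigid}
Let $N$ and $N'$ be reduced nests over $X$ and let $\ell$ be large for both. Then every isomorphism $N^{[\ell]}\to N'^{[\ell]}$ respects the trees. Moreover, the number of automorphisms of $N^{[\ell]}$ is not divisible by $\ell$.
\end{theorem}

\begin{proof}
Let $G$ be the graph of $N^{[\ell]}$. Call two nonempty connected vertex sets $Y,Y'$ \textit{twins} if $\partial Y=\partial Y'$ and there is a bijection $Y\to Y'$ with the following properties. It preserves sorts and the two kinds of variables. Extended by the identity on $X\cup\partial Y$, it carries the atoms meeting $Y$ onto those meeting $Y'$, with their exponents.

This is an equivalence relation. Twins are components of $G-\partial Y$, so distinct twins are disjoint and non-adjacent. Call $Y$ a \textit{petal} if its class has more than $\ell/2$ members. Branches are connected by R2, and branches of one sibling class are twins. So every branch is a petal. We show that there are no other petals, and no other twins of branches. As petals and twins are defined without reference to the tree, this proves the first claim.

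1.) \textit{Every petal $Y$ is a twin of a branch.} Let $P_{\tilde u}$ be the set of vertices at the nodes on the path from the root to $\tilde u$. It has fewer than $\ell/2$ elements, and the components of $G-P_{\tilde u}$ are the branches hanging off this path. Any two vertices of $\partial Y$ are joined by more than $\ell/2$ internally disjoint paths, one through each twin. So no $P_{\tilde u}$ separates them, and they belong to comparable nodes. Hence $\partial Y\subseteq P_{\tilde u}$ for some $\tilde u$. Some twin of $Y$ avoids $P_{\tilde u}$. It is then a component of $G-P_{\tilde u}$, hence a branch.

2.) \textit{Every twin of a branch $D=D_{\tilde c}$ is a branch of the same sibling class.} We use induction on $|D|$. By the hypothesis and by 1.), petals smaller than $D$ are branches, and they are twins exactly if they belong to one sibling class. Let $\tilde u$ be the parent of $\tilde c$, let $S=\partial D\subseteq P_{\tilde u}$, and let $Y\ne D$ be a twin of $D$.

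We claim $Y\subseteq D_{\tilde u}$. This is trivial if $\tilde u$ is the root. Otherwise $S=\partial Y$ meets $W_{\tilde u}$ by R1. If the connected set $Y$ were not contained in $D_{\tilde u}$, it would therefore contain a vertex of $\partial D_{\tilde u}$. Another branch of the sibling class of $\tilde u$ is connected, avoids $S$, and is adjacent to this vertex. It would thus lie in the component $Y$ of $G-S$. But it is larger than $D$, whereas $|Y|=|D|$.

Put $Y_0=Y\cap W_{\tilde u}$. The branches at the children of $\tilde u$ are connected, pairwise non-adjacent, and disjoint from $S$. This leaves two cases.
\begin{itemize}
\item If $Y_0=\emptyset$, then $Y$ is the branch at a copy of a child $d$ of $u$. It is the expansion of $N_d$.
\item If $Y_0\ne\emptyset$, then $Y$ consists of $Y_0$ and all branches at children of $\tilde u$ adjacent to $Y_0$. As $S$ contains no hidden variable, $Y_0$ contains all hidden variables of $\tilde u$ adjacent to it. So $Y$ is the expansion of a part at $u$, and $c\notin\mathcal D$.
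\end{itemize}

Exchanging $D$ and $Y$ by the twin bijection and fixing everything else is an automorphism of $N^{[\ell]}$. It matches the petals properly contained in $D$ with those properly contained in $Y$, and it preserves twins. By the induction hypothesis, the bijection $D\to Y$ respects the trees. So $N_c$ is isomorphic to the nest of which $Y$ is the expansion. In the second case Cancel would apply. In the first case Merge would apply unless $d=c$. This proves 2.).

Finally, let $\sigma$ be an automorphism with $\sigma^\ell=\mathrm{id}$. It acts on the tree and fixes the root. A fixed node has fewer than $\ell$ variables and fewer than $\ell$ sibling classes of children, each with fewer than $\ell$ members. So $\sigma$ fixes all these variables, classes and members. By induction $\sigma=\mathrm{id}$, and Cauchy's theorem gives the last claim.
\end{proof}

\subsection{Evaluation Modulo a Prime}

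We need models that contain $N^{[\ell]}$ and in which no nonzero denominator vanishes modulo $\ell$. For a tidy nest $N$, take the expansion with all $n_c$ equal to $n$. Let $M_N(n)$ be the model whose elements are its free, summed and hidden variables, together with one more element of each sort. The atoms of the expansion have value $1$, and all other tuples have value $0$. For $n_0\le n$, the model $M_N(n_0)$ is a submodel of $M_N(n)$.

A rational number is an \textit{$\ell$-unit} if it is a quotient of two integers prime to $\ell$.

\begin{lemma} \label{le:units}
Let $t$ be a term with fewer than $n_0$ variables. Suppose all nonzero values of subterms of $t$ in $M_N(n_0)$ are $\ell$-units. Then the same holds in $M_N(n)$ for $n=n_0+\ell$.
\end{lemma}

\begin{proof}
Permutations within sibling classes generate a group of automorphisms of $M_N(n)$. It can move any set of at most $n_0$ elements into $M_N(n_0)$. So it suffices to prove the following, by induction on a subterm. At arguments in $M_N(n_0)$, its values in the two models are either both zero, or are $\ell$-units congruent modulo $\ell$.

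Only sums require an argument. Let $T$ be the subtree spanned by the root and the nodes of the arguments, of which there are fewer than $n_0$. The summand is constant on the orbits of the subgroup fixing $T$. Elements at nodes of $T$, free variables and the extra elements are fixed and lie in $M_N(n_0)$.

For any other element, the path to its node leaves $T$ in a sibling class that has $j<n_0$ members in $T$, and then continues for $d\ge0$ steps. Its orbit has $(n-j)\,n^d$ elements, of which $(n_0-j)\,n_0^d>0$ lie in $M_N(n_0)$. These two numbers are congruent modulo $\ell$. Hence the two sums are congruent, and since their summands are nonnegative, they vanish together. If the sum in $M_N(n_0)$ is nonzero, it is an $\ell$-unit by assumption, and so is the other.
\end{proof}

\begin{theorem} \label{th:indep}
\
\begin{enumerate}
\item The terms of pairwise non-isomorphic reduced nests over $X$ are linearly independent over $\mathbb R$, as functions of the model and of the values of $X$.
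\item For positive reduced nests this remains true if only strictly positive models are admitted.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\sum_j\lambda_jt^{(j)}=0$ is a nontrivial relation between the terms of such nests $N_j$. We use only models with rational values, in which all terms are rational. Applying a suitable $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ to the coefficients, we may assume that all $\lambda_j$ are nonzero integers.

Let $n_0$ exceed the number of variables in each $t^{(j)}$. Choose a prime $\ell$ which is large for all $N_j$, divides no $\lambda_j$, and makes all nonzero values of subterms of the $t^{(j)}$ in the models $M_{N_i}(n_0)$ into $\ell$-units. These requirements exclude only finitely many primes.

1.) \textit{Choice of a nest.} A \textit{comparison map} $N_j^{[\ell]}\to N_i^{[\ell]}$ is a sort-preserving map of variables which fixes $X$, sends atoms to atoms, is a bijection between the summed variables, and matches the atoms of nonzero exponent bijectively, with equal exponents. Such maps compose.

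A comparison map of an expansion into itself has a power that fixes all summed variables. By Lemma \ref{le:core} it is bijective, hence an automorphism. So if comparison maps exist in both directions, they are isomorphisms, and $i=j$ by Theorem \ref{th:rigid}. Comparison maps therefore define a partial order on our nests. Choose $i$ such that $N_i^{[\ell]}$ has the greatest number of summed variables and receives no comparison map from any other $N_j^{[\ell]}$.

Put $M=M_{N_i}(n_0+\ell)$, and give each free variable itself as value. The expansion $N_i^{[\ell]}$ lies in $M$. Sending surplus copies to first copies retracts the atoms of $M$ onto it. Call its summed variables the \textit{marked} elements of $M$.

2.) \textit{Weights.} Give each element $b$ of $M$ a weight $w_b$, and let $\sum_x$ mean the weighted sum. Give each atom $a$ of value $1$ a value $z_a$ instead. For positive integers $w_b$ and positive rationals $z_a$, this is ordinary evaluation in the model where $b$ is replaced by $w_b$ indistinguishable elements. The supports do not depend on $w$ and $z$. So our relation is an identity of rational functions in $w$ and $z$.

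Let $\mathcal O$ be the localization of $\mathbb Z[w,z]$ at the maximal ideal generated by $\ell$ and all $w_b-1$ and $z_a-1$. By induction and Lemma \ref{le:units}, each value of a subterm lies in $\mathcal O$ and is either zero or a unit there. Map $\mathcal O$ to the local ring
\[
\mathbb A=\mathbb F_\ell[\,\varepsilon_b\ (b\textrm{ marked}),\ z_a\,]\,\big/\,(\varepsilon_b^2,\ z_a^\ell-1)
\]
by sending $w_b$ to $1+\varepsilon_b$ for marked $b$, and to $1$ otherwise. The relation holds in $\mathbb A$. The monomials that are squarefree in $\varepsilon$, with exponents of $z$ taken modulo $\ell$, form a basis of $\mathbb A$.

3.) \textit{Replicas.} For $r\in\mathbb A$, let $\bar r\in\mathbb F_\ell$ be its value at $\varepsilon=0$, $z=1$. The Frobenius map gives $r^\ell=\bar r$. Therefore
\[
t_c^{-k_c}=\bar t_c^{\,-1}\cdot t_c^{\,\ell-k_c},
\]
where both sides are zero off the support of $t_c$. Insert this into (\ref{eq:nest}) at every node and multiply out. We obtain
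\begin{equation} \label{eq:replica}
t^{(j)}=\sum_\beta\ \omega_j(\beta)\prod_v w_{\beta(v)}\prod_a z_{\beta(a)}^{e(a)} .
\end{equation}
Here $v$ runs over the summed variables of $N_j^{[\ell]}$, and $a$ over its atoms with exponent $e(a)\ne0$. The sum is over those maps $\beta$ from its summed variables to $M$ which extend to the hidden variables so that all its atoms become atoms of $M$. Finally,
\[
\omega_j(\beta)=\prod_{(\tilde u,c)}\bar t_c(\beta|\tilde u)^{-1}\ \in\mathbb F_\ell .
\]
This product has one factor for each sibling class, given by a copy $\tilde u$ and a child $c$ of $u$. The assignment $\beta|\tilde u$ gives to $Z_u$ the values of $\beta$ on the path to $\tilde u$.

4.) \textit{One coefficient.} Consider the basis element
\[
\mu=\prod_{b\textrm{ marked}}\varepsilon_b\ \prod_{a\textrm{ in }N_i^{[\ell]}}z_a^{e(a)} .
\]
If $\beta$ contributes to the coefficient of $\mu$ in (\ref{eq:replica}), its image contains all marked elements. By the choice of $i$, it is a bijection onto them. It is then injective on the atoms of nonzero exponent. All exponents are smaller than $\ell/2$ in absolute value, so $\beta$ matches these atoms with those of $N_i^{[\ell]}$, with equal exponents. Extend $\beta$ to the hidden variables and compose with the retraction. The result is a comparison map, so $j=i$.

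For $j=i$, the contributing maps $\beta$ are thus exactly the restrictions of automorphisms of $N_i^{[\ell]}$, and each contributes $\omega_i(\beta)$. Their number $g$ divides the number of automorphisms, so it is prime to $\ell$ by Theorem \ref{th:rigid}.

By the same theorem, an automorphism permutes the sibling classes. If it sends $(\tilde u,c)$ to $(\tilde u',c')$, it carries $N_c$ onto $N_{c'}$, with the corresponding renaming of $Z_u$ into $Z_{u'}$. Hence $t_c(\beta|\tilde u)=t_{c'}(\mathrm{id}|\tilde u')$, and so $\omega_i(\beta)=\omega_i(\mathrm{id})$. Each $t_c(\mathrm{id}|\tilde u)$ is positive in $M$, since a branch of that class witnesses its support formula. So $\omega_i(\mathrm{id})\ne0$ by Lemma \ref{le:units}.

The coefficient of $\mu$ in $\sum_j\lambda_jt^{(j)}$ is therefore $\lambda_i\,g\,\omega_i(\mathrm{id})\ne0$. This contradiction proves the first statement.

For the second statement, give \textit{every} tuple of $M_N(n)$ the value $1$, and in step 2.) its own $z_a$. Lemma \ref{le:units} holds with the same proof, and only strictly positive models are used. In step 4.) no retraction is needed. All atoms have nonzero exponent, so a contributing $\beta$ is already a comparison map. The rest is unchanged.
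\end{proof}

\subsection{Completeness and Complexity}

\begin{theorem} \label{th:complete}
\
\begin{enumerate}
\item An equation is a law if and only if it is derivable from P1 to P6.
\item An equation is a positive law if and only if it is derivable from P1 to P6 and the axiom $[t]=1$.
\end{enumerate}
In each case, the nest that Theorem \ref{th:nf} assigns to a term is unique up to isomorphism.
\end{theorem}

\begin{proof}
Soundness is clear. Conversely, let $s=t$ be a law. By Theorem \ref{th:nf}, both sides are provably equal to terms of reduced nests over the set of their free variables. These terms define the same function, so the nests are isomorphic by Theorem \ref{th:indep}. Hence $\vdash s=t$. Taking $s$ and $t$ to be the same term gives uniqueness. For positive laws use positive nests and the second part of Theorem \ref{th:indep}.
\end{proof}

In the next theorem, terms are given as written-out expressions, without sharing of subterms.

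\begin{theorem} \label{th:complexity}
Deciding whether an equation is a law is NP-complete. Deciding whether it is a positive law is equivalent to graph isomorphism under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
A certificate for a law consists of the two reductions of Theorem \ref{th:nf}, with all endomorphisms and isomorphisms used in them, and an isomorphism between the final nests. It has polynomial size. The verifier need not check that cores were reached or that the final nests are reduced, because the moves are sound whenever all blocks are at home. So the problem is in NP.

For a graph $G$ let $t_G=\sum\prod p(x_u,x_v)$, where the product is over the ordered pairs of adjacent vertices and the sum is over one variable for each vertex. The equation $[t_{K_3}]\,[t_G]=[t_{K_3}]$ is a law exactly if $G$ has a homomorphism to $K_3$. So the problem is NP-hard.

In the positive case, tidying, Lift and Split take polynomial time. When they no longer apply, Merge and Cancel can be found by polynomially many isomorphism tests, because a part isomorphic to $N_c$ is a component of the graph after deleting $\partial D_c$. These tests and the final one concern finite labelled structures, and so reduce to graph isomorphism. Conversely, $t_G$ is given by a positive reduced nest with one node. Hence $t_G=t_{G'}$ is a positive law exactly if $G$ and $G'$ are isomorphic.
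\end{proof}

\section{Laws on Families of Compatible Frames} \label{sec:fcf}

\subsection{Combination and Transport}

We recall what is needed from \citet[Sections 3 and 4.2]{K18}. Let $\Theta_1,\ldots,\Theta_n$ be frames of a f.c.f, and let $R\subseteq\Theta_1\times\cdots\times\Theta_n$ be the set of compatible tuples. For $S\subseteq\{1,\ldots,n\}$, let $\Theta_S$ be the minimal common refinement of the $\Theta_i$ with $i\in S$; for $S=\emptyset$ it is the one-element frame. The elements of $\Theta_S$ correspond to the tuples of the projection $R_S$ of $R$. Elements of $\Theta_S$ and $\Theta_T$ are compatible, written $\theta\sim\lambda$, if they are restrictions of one tuple of $R_{S\cup T}$. Every finite nonempty relation $R$ arises in this way, from the partitions of $R$ by its coordinates.

The combination of potentials on $\Theta_S$ and $\Theta_T$ is their pointwise product on $\Theta_{S\cup T}$. Transport from $\Theta_S$ to $\Theta_T$ is given by
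\[
\pi_T(q)(\lambda)=\sum_{\theta\sim\lambda}q(\theta).
\]

A \textit{frame expression} is built by combination, inverse and transport from the constant potentials $\mathbf 1_S$ and from symbols $q$, each with a given domain $S$. This includes projections, conditionals and the messages of local computation. An equation between two frame expressions with the same domain is a \textit{f.c.f law} if it holds in every f.c.f, for all frames $\Theta_i$ and all potentials.

Take variables $x_1,\ldots,x_n$ of $n$ different sorts and a new atom $r=r(x_1,\ldots,x_n)$. Put
\[
\rho_S=\Big[\sum_{\{x_i\,:\,i\notin S\}}r\Big].
\]
For $q$ and $E$ with domain $S$, and $F$ with domain $T$, define a translation into terms by
\begin{gather*}
\mathbf 1_S^{\#}=\rho_S,\qquad q^{\#}=q(x_S)\,\rho_S,\qquad (E^{-1})^{\#}=(E^{\#})^{-1},\\
(E\cdot F)^{\#}=E^{\#}F^{\#}\rho_{S\cup T},\qquad
\pi_T(E)^{\#}=\sum_{\{x_i\,:\,i\in S\setminus T\}}E^{\#}\rho_{S\cup T}.
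\end{gather*}

\begin{theorem} \label{th:fcf}
An equation $E=F$ is a f.c.f law if and only if $\vdash E^{\#}=F^{\#}$. The set of f.c.f laws belongs to NP.
\end{theorem}

\begin{proof}
Consider a model in which $r$ has nonempty support $R$, and the f.c.f defined by $R$. Restrict each potential $q$ with domain $S$ to $R_S$. By induction, the translation of an expression with domain $S$ equals that expression on $R_S$ and vanishes elsewhere. Every choice of frames and potentials in a f.c.f arises from such a model. If $r$ vanishes identically, so do all translations. Hence $E=F$ is a f.c.f law exactly if $E^{\#}=F^{\#}$ is a law. The translation has polynomial length, so Theorems \ref{th:complete} and \ref{th:complexity} apply.
\end{proof}

\subsection{Markov Trees and Bayesian Networks}

Let $\mathcal T$ be a tree with nodes $1,\ldots,n$, where $n\ge2$. The frames $\Theta_i$ form a \textit{Markov tree} on $\mathcal T$ if, for each node $i$, the frames $\Theta_C$ of the components $C$ of $\mathcal T-i$ are conditionally independent given $\Theta_i$. This means that tuples of $R$ with the same $i$-th entry, one for each component, can be pieced together to a tuple of $R$.

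\begin{theorem} \label{th:markov}
An equation $E=F$ between frame expressions holds whenever the frames form a Markov tree on $\mathcal T$ if and only if $E^{\#}=F^{\#}$ is derivable after replacing $r$ by $\prod_{ij}r_{ij}(x_i,x_j)$, with a new symbol $r_{ij}$ for each edge of $\mathcal T$. This problem belongs to NP, with $\mathcal T$ as part of the input.
\end{theorem}

\begin{proof}
By the previous proof, it suffices to show that a nonempty relation $R$ defines a Markov tree exactly if it is the support of such a product. Supports of such products clearly allow the required piecing together.

Conversely, assume the Markov property, and let $\theta$ be a tuple whose restriction to each edge $ij$ lies in $R_{\{i,j\}}$. We show by induction that its restriction to each subtree $U$ lies in $R_U$. This holds for $|U|\le2$. Otherwise choose an inner node $i$ of $U$. Each component of $U-i$ forms, together with $i$, a smaller subtree, on which $\theta$ extends to a tuple of $R$. Piecing these tuples together at $i$ proves the claim for $U$. So $\theta\in R$, and we may take for $r_{ij}$ the indicator of $R_{\{i,j\}}$.
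\end{proof}

The Markov tree cannot be replaced here by an arbitrary finite list of independence hypotheses. Let $S,T,U$ be disjoint and let $q$ have domain $T\cup U$. Then $\pi_{S\cup U}(q)=\pi_{S\cup U}(\pi_U(q))$ holds for all $q$ exactly if $\Theta_S\bot\Theta_T\vert\Theta_U$, which is an embedded multivalued dependency of $R$. Whether finitely many such dependencies imply another in all finite relations is undecidable \citep{He}.

Finally, consider a directed acyclic graph on variables $x_1,\ldots,x_n$ of different sorts, some of which are unobserved. As $f_i$ ranges over the strictly positive potentials on $x_i$ and its parents, the term
\[
g_i=f_i\cdot\Big(\sum_{x_i}f_i\Big)^{-1}
\]
ranges over all strictly positive conditional tables. The observed distribution is $\prod_i g_i$, summed over the unobserved variables. An intervention deletes the factors of the variables that it sets. Substituting these terms, we obtain from Theorems \ref{th:complete} and \ref{th:complexity}:

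\begin{corollary}
Consider an equation built by products, inverses and sums over variables from the observed and interventional distributions of a given directed acyclic graph. It holds for all finite frames and all strictly positive conditional tables if and only if, after the substitution above, it follows from P1 to P6 and $[t]=1$. This can be decided in polynomial time with an oracle for graph isomorphism.
\end{corollary}

The identification algorithm of \citet{SP} produces one formula for each identifiable causal effect. The corollary decides whether an arbitrary proposed formula of this kind is correct, and whether two such formulas agree.

\section{Conclusion}

The axioms of regular valuation algebras were chosen because they suffice for local computation with division. Once variables may be renamed, they yield every law of products, marginals and inverses of probability potentials, including the laws that depend on zeros. Compatibility of frames is a support condition, so the same calculus decides the laws of potentials on families of compatible frames and on Markov trees. We have not treated addition of potentials as an operation. Theorem \ref{th:indep} covers linear combinations of terms, but mixtures inside a denominator satisfy further identities, such as partial fraction decompositions, which our normal form does not address.

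\begin{thebibliography}{99}

\bibitem[Chandra \& Merlin(1977)]{CM}
Chandra, A.~K., \& Merlin, P.~M. 1977. Optimal implementation of conjunctive queries in relational data bases. \textit{Proc. 9th ACM Symposium on Theory of Computing}, 77--90.

\bibitem[Chaudhuri \& Vardi(1993)]{CV}
Chaudhuri, S., \& Vardi, M.~Y. 1993. Optimization of real conjunctive queries. \textit{Proc. 12th ACM Symposium on Principles of Database Systems}, 59--70.

\bibitem[Cohen(2009)]{Co}
Cohen, S. 2009. Equivalence of queries that are sensitive to multiplicities. \textit{The VLDB Journal}, \textbf{18}, 765--785.

\bibitem[Edwards \& Anderson(1975)]{EA}
Edwards, S.~F., \& Anderson, P.~W. 1975. Theory of spin glasses. \textit{Journal of Physics F}, \textbf{5}, 965--974.

\bibitem[Faben \& Jerrum(2015)]{FJ}
Faben, J., \& Jerrum, M. 2015. The complexity of parity graph homomorphism: an initial investigation. \textit{Theory of Computing}, \textbf{11}, 35--57.

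\bibitem[Herrmann(1995)]{He}
Herrmann, C. 1995. On the undecidability of implications between embedded multivalued database dependencies. \textit{Information and Computation}, \textbf{122}, 221--235. Corrigendum: \textbf{204} (2006), 1847--1851.

\bibitem[Ibeling et~al.(2024)]{IIM}
Ibeling, D., Icard, T., \& Moss\'e, M. 2024. On probabilistic and causal reasoning with summation operators. \textit{Journal of Logic and Computation}.

\bibitem[Kissinger(2014)]{Ki}
Kissinger, A. 2014. Finite matrices are complete for (dagger-)hypergraph categories. arXiv:1406.5942.

\bibitem[Kohlas(2003)]{K03}
Kohlas, J. 2003. \textit{Information Algebras: Generic Structures for Inference}. Springer.

\bibitem[Kohlas(2018)]{K18}
Kohlas, J. 2018. Probabilistic argumentation and information algebras of probability potentials on families of compatible frames. arXiv:1810.03423.

\bibitem[Lauritzen \& Jensen(1997)]{LJ}
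Lauritzen, S.~L., \& Jensen, F.~V. 1997. Local computation with valuations from a commutative semigroup. \textit{Annals of Mathematics and Artificial Intelligence}, \textbf{21}, 51--69.

\bibitem[Lov\'asz(1967)]{Lo}
Lov\'asz, L. 1967. Operations with structures. \textit{Acta Mathematica Academiae Scientiarum Hungaricae}, \textbf{18}, 321--328.

\bibitem[Malvestuto(2014)]{Ma}
Malvestuto, F.~M. 2014. Equivalence of compositional expressions and independence relations in compositional models. \textit{Kybernetika}, \textbf{50}, 322--362.

\bibitem[Shenoy \& Shafer(1990)]{SS}
Shenoy, P.~P., \& Shafer, G. 1990. Axioms for probability and belief-function propagation. \textit{Uncertainty in Artificial Intelligence 4}, 169--198. North-Holland.

\bibitem[Shpitser \& Pearl(2006)]{SP}
Shpitser, I., \& Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. \textit{Proc. 21st National Conference on Artificial Intelligence}, 1219--1226.

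\bibitem[Wang et~al.(2020)]{Wa}
Wang, Y.~R., Hutchison, S., Leang, J., Howe, B., \& Suciu, D. 2020. SPORES: sum-product optimization via relational equality saturation for large scale linear algebra. \textit{Proceedings of the VLDB Endowment}, \textbf{13}.

\bibitem[Yannakakis \& Papadimitriou(1982)]{YP}
Yannakakis, M., \& Papadimitriou, C.~H. 1982. Algebraic dependencies. \textit{Journal of Computer and System Sciences}, \textbf{25}, 2--41.

\end{thebibliography}

\end{document}
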